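# Step size limits of regularized dual decomposition for the relaxed Optimal Power Flow problem: the exact threshold for ρ ≥ 1

Claude

*Autonomous unpublished manuscript*

***Abstract*— Devane and Lestas proposed a distributed scheme for the semidefinite relaxation of the Optimal Power Flow (OPF) problem, in which dual decomposition is regularized with a weight $\rho$, and proved that its continuous-time limit converges. We study the iteration itself with a constant step size $\alpha$, assuming convex costs, solvable regional problems and the existence of a fixed point. For $\rho\ge1$, we prove that it converges on every such problem, from every initial condition, if and only if $\rho\alpha<1$. For general $\rho>0$, it converges when also $\alpha(\rho^{-1}-\rho)\le\frac12(1-\rho\alpha)^{2/5}$. In both cases the primal residual and cost error of the $n$th iterate are $o(n^{-1/2})$. If arbitrary convex regional costs and parallel tie-lines are allowed, the second condition is sharp up to the value of the constant $\frac12$.**

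***Index Terms*— distributed algorithms, optimization, power systems, step size, Zames–Falb multipliers**

## I. INTRODUCTION

The Optimal Power Flow (OPF) problem asks for the cheapest pattern of generation that serves the loads of a power network within its physical limits [1]. It is commonly made convex by a semidefinite relaxation [2]. When the grid is divided among operators who keep their models private, the problem must be solved by regional computations and the exchange of a few tie-line quantities [3]. Dual decomposition has this form, but its primal iterates need not approach feasibility.

Devane and Lestas [4], [5] addressed this by adding to each regional problem a quadratic term of weight $\rho$, centered at local auxiliary variables. Their main result [5, Theorem 1] concerns the differential equation obtained as the step size $\alpha$ tends to zero. It shows that solutions approach the equilibrium set and that the primal residual vanishes, but gives no admissible step size and no rate. Such flows are studied further in [6], [7].

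With a constant step $\alpha<1/\rho$, the iteration is a special case of the golden ratio primal-dual algorithm of Chang and Yang [8], with parameter $\psi=1/(1-\rho\alpha)$. The widest published convergence range known to us is that of [9] (see also [10]), which here reads
$$1<\psi<1+\sqrt3,\qquad \frac{2\alpha}{\rho}<\frac{\psi(2+2\psi-\psi^2)}{1+\psi}.$$
This requires $\rho\alpha<0.634$. At $\rho=1$, the value simulated in [5], it requires $\alpha<0.55$. When $\rho\alpha=1$ the iteration becomes the Arrow–Hurwicz method, which can fail to converge [11].

In this paper we close this gap for all $\rho\ge1$: the exact range is $0<\alpha<1/\rho$. We also show that, over the class of all convex regional costs, the value $\rho=1$ is critical. As $\rho$ decreases from $1$, the step size limit falls short of $1/\rho$ by an amount of exact order $(1-\rho)^{5/2}$. We do not determine the exact limit for $\rho<1$, and for small $\rho$ the condition of [9] allows steps longer than ours by a bounded factor.

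We use Zames–Falb multipliers [12], [13], which were applied to optimization algorithms in [14], together with the homotopy argument of [15]. The passage from the absence of multipliers to periodic orbits follows ideas in [16]–[18]. The specific contributions are the multiplier in Lemma 1 and the matching obstruction in Lemma 5.

Section II states the algorithm and section III proves the convergence result. Section IV gives the examples that establish sharpness, and section V concludes.

## II. DISTRIBUTED ALGORITHM

In the model of [5], each region $\mathcal I$ chooses a positive semidefinite matrix $W^{\mathcal I}$ in a closed convex set $\mathcal R^{\mathcal I}$ that encodes its loads and operating limits. Each tie-line is cut in the middle, and each half ends at a dummy bus. We use the following notation.

- $W=(W^{\mathcal I})$ and $\mathcal R=\prod\mathcal R^{\mathcal I}$, and $f(W)$ is the total generation cost, assumed convex and continuous.
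- The linear map $T$ lists the active power, reactive power and squared voltage magnitude at every dummy bus. The voltage entries have opposite signs on the two sides of a tie-line.
- The matrix $A$ adds the two triples belonging to each tie-line, so that $AA^T=2I$.

The relaxed OPF problem is
$$\text{minimize } f(W)\quad\text{subject to}\quad AT(W)=0,\quad W\in\mathcal R. \tag{1}$$
For $\rho,\alpha>0$, Algorithm 2 of [5] with constant step size computes
$$W_{n+1}\in\operatorname*{argmin}_{W\in\mathcal R}\ f(W)+\lambda_n^TAT(W)+\tfrac\rho2\|T(W)-z_n\|^2,$$
a problem that separates over the regions. It then sets $x_n=T(W_{n+1})$ and
$$\lambda_{n+1}=\lambda_n+\alpha Ax_n,\qquad z_{n+1}=z_n+\rho\alpha(x_n-z_n). \tag{2}$$
The primal residual is $\|Ax_n\|_\infty$. We run the iteration without a stopping test. As in [5], the regional minima are taken to be attained and the set $E$ of fixed points $(z,\lambda)$ to be nonempty.

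Let $F$ be the lower semicontinuous hull of the convex function $x\mapsto\inf\{f(W):W\in\mathcal R,\ T(W)=x\}$. Then $F$ is proper, $F(x_n)=f(W_{n+1})$, and
$$x_n=\operatorname*{argmin}_x\ F(x)+\lambda_n^TAx+\tfrac\rho2\|x-z_n\|^2. \tag{3}$$

More generally, a *convex instance* will mean any closed proper convex function $F$ on a Euclidean space, together with a matrix satisfying $AA^T=2I$, such that (2)–(3) has a fixed point. No tree structure is required. The fixed points are characterized by $Az_*=0$ and $-A^T\lambda_*\in\partial F(z_*)$, and $F_*=F(z_*)$ is the optimal cost.

We now normalize the iteration. Put
$$\theta=\rho\alpha,\qquad a=1-\theta,\qquad \sigma=2\alpha/\rho,\qquad \xi=\alpha(\rho^{-1}-\rho)=\sigma/2-\theta,$$
and define the orthogonal projections $\Pi_1=\frac12A^TA$ and $\Pi_0=I-\Pi_1$. Given $(z_*,\lambda_*)\in E$, measure $x_n$ and $z_n$ from $z_*$ and set $u_n=A^T(\lambda_n-\lambda_*)/\rho$. Replace $F$ by $\rho^{-1}[F(z_*+x)-F_*+\lambda_*^TAx]$, so that $F\ge0=F(0)$. The iteration becomes the linear system
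$$z_{n+1}=az_n+\theta x_n,\qquad u_{n+1}=u_n+\sigma\Pi_1x_n,\qquad g_n=z_n-u_n-x_n, \tag{4}$$
with $\Pi_0u_n=0$, closed by the relation $g_n\in\partial F(x_n)$. Equivalently, $x_n=J(z_n-u_n)$, where $J$ is the proximal map of $F$. We write $w_n=(z_n,u_n)$.

## III. GUARANTEED CONVERGENCE RESULT

*Theorem 1:* Suppose that $\rho,\alpha>0$ satisfy
$$\rho\alpha<1\qquad\text{and}\qquad\alpha(\rho^{-1}-\rho)\le\tfrac12(1-\rho\alpha)^{2/5}. \tag{5}$$
Then there is a constant $C$, depending only on $\rho$ and $\alpha$, such that the following hold for (2)–(3) on every convex instance and from every initial condition.

1) *Dual/auxiliary convergence:* The sequence $(z_n,\lambda_n)$ converges to a point of $E$.

2) *Primal residual convergence:* For all $n\ge0$,
$$\|Ax_n\|+\|x_n-z_n\|\le\frac{C\operatorname{dist}((z_0,\lambda_0),E)}{\sqrt{n+1}},$$
and the left side is $o(n^{-1/2})$.

3) *Cost convergence:* $|F(x_n)-F_*|=o(n^{-1/2})$. For problem (1), every cluster point of $(W_n)$ is optimal.

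The second condition in (5) is automatic when $\rho\ge1$. For any $\rho>0$, both conditions hold when $\alpha$ is small.

Throughout this section we assume (5). The letters $c$ and $C$ denote positive constants that depend only on $\rho$ and $\alpha$ and may change from line to line.

### A. Construction of the multipliers

We write $\zeta$ both for $e^{i\omega}$ and for the forward shift on sequences. On the range of $\Pi_j$, the transfer function of (4) from $x$ to $-g$ is $H_j$, where
$$H_0=\frac{\zeta-1}{\zeta-a},\qquad H_1=H_0+\frac{\sigma}{\zeta-1}.$$
For $0<\omega\le\pi$, put $s=\sin(\omega/2)$, $q=2-s^{-2}$ and $D=|\zeta-a|^2=\theta^2+4as^2$. For a complex function $M(\omega)$, define
$$d_M=-\operatorname{Im}(e^{-i\omega/2}M).$$
Since $\zeta-1=2ise^{i\omega/2}$ and $DH_0=4as^2+2i\theta se^{-i\omega/2}$, we have
$$\operatorname{Re}(MH_0)=\frac{2s}{D}\big(2as\operatorname{Re}M+\theta d_M\big),\qquad
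\operatorname{Re}(MH_1)=\frac{2s}{D}\big(2as\operatorname{Re}M-\beta d_M\big), \tag{6}$$
where
$$\beta=\frac{\sigma D}{4s^2}-\theta=\xi\Big(1+a^2-\frac{\theta^2q}2\Big)+\theta a^2-\frac{\theta^3q}2. \tag{7}$$

A *multiplier* is a function $M=\sum_{k\ne0}h_k(1-\zeta^{-k})$ with summable weights $h_k\ge0$. For such a function, $d_M=\sum h_kd_k$, where
$$d_k(\omega)=\sin\tfrac\omega2-\sin\big((k+\tfrac12)\omega\big).$$
We seek a multiplier that makes both expressions in (6) positive. For this to persist as $a\to0$ with $\xi=0$, the function $d_M$ must vanish on all of $[0,\pi/2]$.

The construction uses Cauchy's integral [19, (5.12.5)], valid for $p>-1$:
$$\gamma_p(\nu):=\int_{-\pi/2}^{\pi/2}(\cos t)^p\cos\nu t\,dt=\frac{\pi\,\Gamma(p+1)}{2^p\,\Gamma(1+\frac{p+\nu}2)\,\Gamma(1+\frac{p-\nu}2)}. \tag{8}$$

*Lemma 1:* There is a multiplier $M$ with $\sum h_k=1$, $h_1=\frac23$ and $h_{-1}=0$ such that, for some $\kappa\in(0,2]$,
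$$d_M(\omega)=\kappa\max(-\cos\omega,0)^{3/2}\qquad(0\le\omega\le2\pi).$$
Moreover, $d_k(\pi/2)=0$ whenever $h_k>0$.

*Proof:* On $[0,2\pi]$, the function $\chi=\max(-\cos\omega,0)^{3/2}$ is $C^1$, symmetric about $\pi$, and zero near the endpoints. It therefore has an absolutely convergent expansion
$$\chi=\sum_{\nu=1/2,\,3/2,\dots}b_\nu\sin\nu\omega,\qquad b_\nu=\pi^{-1}\sin(\nu\pi)\gamma_{3/2}(\nu).$$
By (8), $b_{1/2}>0$ and $b_{3/2}=-\frac23b_{1/2}$. For $j\ge1$, we have $b_{2j+3/2}=0$, while $b_{2j+1/2}$ has the sign of $\Gamma(\frac32-j)$, which is $(-1)^{j-1}$. Hence
$$b_\nu\sin(\nu\pi/2)=-|b_\nu|/\sqrt2\qquad(\nu\ge\tfrac32). \tag{9}$$
The equality $\chi(\pi/2)=0$ now gives $b_{1/2}=\sum_{\nu\ge3/2}|b_\nu|$.

For each $\nu\ge\frac32$ with $b_\nu\neq0$, place the weight $|b_\nu|/b_{1/2}$ at the integer $k$ defined by $k+\frac12=-\nu\operatorname{sign}b_\nu$. Then $d_M=\chi/b_{1/2}$ and $\kappa=d_M(\pi)\le2$. The last assertion follows from (9). ∎

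*Lemma 2:* This multiplier satisfies $\operatorname{Re}(MH_0)>0$ and $\operatorname{Re}(MH_1)>0$ on $(0,\pi]$.

*Proof:* We have $\operatorname{Re}M\ge h_1(1-\cos\omega)=\frac43s^2$ and $d_M\ge0$. By (6), this proves the first inequality. It also proves the second for $\omega\le\pi/2$, where $d_M=0$.

For $\omega>\pi/2$ we have $0<q\le1$ and $-\cos\omega=s^2q$, so $d_M\le2s^3q^{3/2}$. It suffices to show that $\beta<\frac43aq^{-3/2}$. By (5), (7) and $\theta a^2\le a/4$, this follows from
$$\tfrac12a^{2/5}(1+a^2)<\tfrac12\theta^3q+\tfrac{13}{12}aq^{-3/2}. \tag{10}$$
The convex function $a^{-3/5}+a^{7/5}$ is less than $\frac{13}6$ at $a=\frac13$ and at $a=1$, which gives (10) for $a\ge\frac13$. For $a\le\frac13$, we have $\theta^3\ge\frac8{27}$. The arithmetic-geometric mean inequality with weights $\frac35,\frac25$ then bounds the right side of (10) below by
$$\big(\tfrac{20}{81}\big)^{3/5}\big(\tfrac{65}{24}\big)^{2/5}a^{2/5}>0.64\,a^{2/5},$$
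while the left side is at most $\frac59a^{2/5}$. ∎

We next pass to finitely many weights. Fix a smooth even probability density $\phi$, supported in $[-1,1]$, whose transform $\hat\phi(t)=\int\phi(\omega)\cos t\omega\,d\omega$ is nonnegative. The convolution of an even bump function with itself will do. Put $\phi_\eta(\omega)=\eta^{-1}\phi(\omega/\eta)$.

*Lemma 3:* There are Laurent polynomials $L_0,L_1$ in $\zeta$ with real coefficients, each satisfying
$$\operatorname{Re}(LH_0)\ge c\,\omega^2,\qquad\operatorname{Re}(LH_1)\ge c\qquad(0<\omega\le\pi), \tag{11}$$
such that $|\zeta-1|^2L_1$ is a multiplier and $L_0-\varepsilon$ is a multiplier for some $\varepsilon>0$.

*Proof:* We first smooth $M$. For $0<\eta\le\frac12$, let $M_1$ have the weights
$$\tilde h_k=h_k\hat\phi\big(\eta(k+\tfrac12)\big)\quad(k\ne0,-1),\qquad 2\tilde h_{-1}=\hat\phi(\eta/2)-\sum_{k\ne0,-1}\tilde h_k .$$
Since $d_{-1}=2\sin(\omega/2)$, we have $d_{M_1}=d_M*\phi_\eta$. Evaluating at $\pi/2$ and using Lemma 1 gives $\sqrt2\,\tilde h_{-1}=(d_M*\phi_\eta)(\pi/2)\ge0$. Thus $M_1$ is a multiplier, and its weights decay faster than any power of $|k|$.

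The odd function $d_M$ vanishes on $[-\pi/2,\pi/2]$, so $d_{M_1}$ vanishes on $[-1,1]$. Differentiating at $0$ gives $\sum k\tilde h_k=0$, and hence $M_1=O(\omega^2)$.

As $\eta\to0$, $M_1\to M$ uniformly. Fix $\eta$ so that $\tilde h_1>\frac12$ and the inequalities of Lemma 2 hold for $M_1$ on $[1,\pi]$. Using (6) on $(0,1]$, we obtain
$$\operatorname{Re}(M_1H_j)\ge c\,\omega^4\qquad(0<\omega\le\pi,\ j=0,1).$$

Next let $B_k=(1-\zeta^{-k})-k(1-\zeta^{-1})$. Then $|\operatorname{Re}B_k|\le k^2\omega^2$ and $|\operatorname{Im}B_k|\le|k|^3\omega^3$. Also $H_0=O(\omega)$, $\operatorname{Re}H_0=O(\omega^2)$ and $H_1=\sigma/(i\omega)-\sigma/2+O(\omega)$. Therefore
$$|\operatorname{Re}(B_kH_0)|\le C|k|^3\omega^4,\qquad|\operatorname{Re}(B_kH_1)|\le C|k|^3\omega^2. \tag{12}$$
The function $B_{-3}=6\omega^2+4i\omega^3+O(\omega^4)$ is a multiplier, and $\operatorname{Re}(B_{-3}H_1)=\sigma\omega^2+O(\omega^3)$. So for small $\varepsilon_1>0$, the multiplier $M_2=M_1+\varepsilon_1B_{-3}$ satisfies
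$$\operatorname{Re}(M_2H_0)\ge c\,\omega^4,\qquad\operatorname{Re}(M_2H_1)\ge c\,\omega^2 .$$

By (12), these bounds persist for $M_3=M_2-\sum_{|k|>K}\tilde h_kB_k$ when $K$ is large. The subtraction removes the weights with $|k|>K$ and changes the positive weight at $k=1$ only slightly. Hence $M_3$ is a multiplier with finitely many weights and a double zero at $\zeta=1$. We take $L_1=M_3/|\zeta-1|^2$.

Finally, let $G=1+(1-\zeta^{-1})/(2\theta)$. Then $\operatorname{Re}G=1+O(\omega^2)$ and $d_G=-as/\theta+O(\omega^3)$. By (6), as $\omega\to0$,
$$\operatorname{Re}(GH_0)\sim 2as^2/\theta^2,\qquad \operatorname{Re}(GH_1)\to\sigma a/(2\theta).$$
Thus $L_0=M_3+\varepsilon G$ satisfies (11) for small $\varepsilon>0$. ∎

### B. An estimate for the linear system

In the rest of this section a prime denotes the forward difference, $w'_n=w_{n+1}-w_n$.

*Lemma 4:* Let $L$ be $L_0$ or $L_1$. There is an integer $K$, depending only on $L$, such that every square-summable solution of (4) on $n\ge0$, extended by zero to $n<0$, satisfies
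$$\sum_{n}\langle(Lg)_n,x_n\rangle+c\sum_{n\ge0}\|w_n'\|^2\le C\sum_{n=0}^K\|w_n\|^2 .$$

*Proof:* Put $v^0_n=\theta^{-1}\Pi_0z_n$ and $v^1_n=\theta^{-1}(u_n/\sigma-\Pi_1z_n/\theta)$, both zero for $n<0$. Define on $\mathbb Z$
$$\tilde z=\theta\big(v^0+(\zeta-1)v^1\big),\quad\tilde u=\sigma(\zeta-a)v^1,\quad\tilde x=\theta^{-1}(\zeta-a)\tilde z,\quad\tilde g=\tilde z-\tilde u-\tilde x .$$
These sequences solve (4) on all of $\mathbb Z$. They agree with the given solution for $n\ge0$, because there $v^1_{n+1}-v^1_n=\Pi_1z_n/\theta$. They vanish for $n\le-3$ and are bounded by $C(\|w_0\|+\|w_1\|)$ at $n=-1,-2$.

Let $X(\omega)=\sum\tilde x_ne^{-in\omega}$. Parseval's identity, (11) and conjugate symmetry give
$$-\sum_n\langle(L\tilde g)_n,\tilde x_n\rangle=\frac1{2\pi}\int_{-\pi}^\pi\sum_{j=0,1}\operatorname{Re}(LH_j)\|\Pi_jX\|^2d\omega\ge c\int_{-\pi}^\pi\big(\omega^2\|\Pi_0X\|^2+\|\Pi_1X\|^2\big)d\omega .$$
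The transforms of $\tilde z'$ and $\tilde u'$ are $\theta H_0X$ and $\sigma\Pi_1X$. So the last integral is at least $c\sum_{n\ge0}\|w'_n\|^2$.

Removing the tildes on the left changes only boundedly many terms near $n=0$. Since $x_n$ and $g_n$ are linear in $(w_n,w_{n+1})$, the change is at most $C\sum_{n=0}^K\|w_n\|^2$. ∎

### C. Proof of Theorem 1

The conjugate $F^*$ satisfies $F^*\ge0=F^*(0)$. Since $x_n\in\partial F^*(g_n)$,
$$\langle g_n-g_{n-k},x_n\rangle\ge F^*(g_n)-F^*(g_{n-k}). \tag{13}$$

1) Suppose first that the trajectory is square-summable, and extend it by zero. Then (13) holds for all integers $n,k$. Its right side sums to zero over $n$, because $0\le F^*(g_n)\le\langle g_n,x_n\rangle$ is summable. Hence $\sum\langle(L_0g)_n,x_n\rangle\ge\varepsilon\sum\langle g_n,x_n\rangle$. The map $w_n\mapsto w_{n+1}$ is $C$-Lipschitz and fixes $0$, so Lemma 4 yields
$$\sum_{n\ge0}\big(\langle g_n,x_n\rangle+\|w_n'\|^2\big)\le C\|w_0\|^2. \tag{14}$$

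We remove the summability assumption by a homotopy. For $0\le\tau\le1$, let $J_\tau=\tau J+\frac{1-\tau}2I$. Convex combinations of proximal maps are proximal maps [20], and $J_\tau(0)=0$. So (14) applies to the square-summable trajectories of the iteration map $\mathcal T_\tau$ that uses $J_\tau$ in place of $J$. Call $\tau$ *stable* if all trajectories of $\mathcal T_\tau$ are square-summable.

The map $\mathcal T_0$ is linear. It multiplies $\Pi_0z$ by $1-\theta/2$, and acts on $(\Pi_1z,u)$ through a $2\times2$ matrix with
$$\det=1-\tfrac{\theta+a\sigma}2<1,\qquad1-\operatorname{tr}+\det=\tfrac{\theta\sigma}2>0,\qquad1+\operatorname{tr}+\det=4-\theta-\sigma+\tfrac{\theta\sigma}2>0 .$$
The last inequality uses $\sigma\le3$, a consequence of (5). Both eigenvalues therefore lie in the open unit disk, and $0$ is stable.

Fix $\bar\tau<1$ and let $\tau\le\bar\tau$ be stable. Put $y_n=z_n-u_n$. Since $\|Jy-y/2\|\le\|y\|/2$, trajectories of $\mathcal T_\tau$ satisfy
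$$\langle g_n,x_n\rangle=\tfrac14\|y_n\|^2-\|x_n-y_n/2\|^2\ge\tfrac14(1-\bar\tau^2)\|y_n\|^2 .$$
Also $\|w_n\|\le C(\|y_n\|+\|w'_n\|)$, because $z_n=x_n-z_n'/\theta$ and $\|x_n\|\le\|y_n\|$. Thus (14) gives $\sum\|w_n\|^2\le\bar C\|w_0\|^2$, with $\bar C=C/(1-\bar\tau)$. Applying this bound from each starting time $j\le n$ and summing over $j$ gives
$$(n+1)\|w_n\|^2\le\bar C^2\|w_0\|^2.$$
So $\|\mathcal T_\tau^nw\|\le\frac14\|w\|$ for all $w$, for an $n$ determined by $\bar C$.

The maps $\mathcal T_\tau$ are uniformly Lipschitz, and $\|\mathcal T_\tau w-\mathcal T_{t}w\|\le C|\tau-t|\|w\|$. Hence $\|\mathcal T_{t}^nw\|\le\frac12\|w\|$ whenever $|t-\tau|$ is below a positive bound that does not depend on $\tau\le\bar\tau$. Such $t$ are stable. Finitely many steps reach $\bar\tau$, so every $\tau<1$ is stable. Letting $\tau\to1$ in the partial sums proves (14) for every trajectory of the original iteration.

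Now let $V(w)=\|z\|^2/\theta+\|u\|^2/\sigma$. Every solution of (4) satisfies
$$V(w_{n+1})-V(w_n)=V(w_n')-2\|x_n-z_n\|^2-2\langle g_n,x_n\rangle. \tag{15}$$
With (14), this gives $\|w_n\|\le C\|w_j\|$ for $n\ge j$. The iterates are therefore bounded. Since $w_n'\to0$, any cluster point is a fixed point. Choosing that point as $(z_*,\lambda_*)$, the same bound shows that the whole sequence converges to it.

2) The differences $(x',g',z',u')$ form a square-summable solution of (4). This time extend $x$ and $g$ to $n<0$ by the constants $x_0$ and $g_0$, so that their differences are extended by zero. Put $\Phi_n=F^*(g_n)$ and $e=L_1g'$.

The function $M_3=(\zeta^{-1}-1)L_1(\zeta-1)$ is a multiplier, so (13) gives $\langle(M_3g)_n,x_n\rangle\ge(M_3\Phi)_n$. Summing by parts over $n\le N$,
$$\sum_{n<N}\langle e_n,x'_n\rangle-\langle e_N,x_N\rangle\ge-(L_1\Phi')_N .$$
Here $x_n$ is bounded, $g'_n\to0$, and $|\Phi_n'|\le\max(\|x_n\|,\|x_{n+1}\|)\|g_n'\|$. Letting $N\to\infty$ gives $\sum\langle(L_1g')_n,x'_n\rangle\ge0$.

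Lemma 4, applied to the differences, and the Lipschitz property of the iteration now give $\sum\|w_n''\|^2\le C\|w_0'\|^2$. Identity (15) also holds for the differences, and $\langle g_n',x_n'\rangle\ge0$ by monotonicity. Hence $\|w'_n\|\le C\|w'_0\|$. Restarting at time $j$ gives $\|w_n'\|\le C\|w_j'\|$ for $n\ge j$, and so
$$(n+1)\|w_n'\|^2\le C\sum_{n/2\le j\le n}\|w_j'\|^2 .$$
By (14), the right side is at most $C\|w_0\|^2$ and tends to zero. Since $w_n'=(\theta(x_n-z_n),\sigma\Pi_1x_n)$ and the point of $E$ was arbitrary, part 2) follows.

3) In the original variables, the subgradient inequalities at $z_*$ and $x_n$ give
$$-\lambda_*^TAx_n\le F(x_n)-F_*\le\rho\langle z_n-x_n,x_n-z_*\rangle-\lambda_n^TAx_n .$$
Both bounds are $o(n^{-1/2})$ by parts 1) and 2). For problem (1), a cluster point of $(W_n)$ is therefore feasible and has cost $F_*$. ∎

In particular, under (5) the stopping test of [5] with any positive tolerance is met after finitely many iterations.

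## IV. EXAMPLES

In this section we show that the first condition in (5) is necessary for OPF problems. We also show that the second is necessary, up to its constant, for convex instances.

*Theorem 2:* There is an absolute constant $C_0$ such that the following hold for all $\rho,\alpha>0$.

1) If $\rho\alpha\ge1$, there are a relaxed OPF problem with two regions, one tie-line and $E\neq\emptyset$, and an initial condition, for which the primal residual does not tend to zero.

2) If $\rho\alpha<1$ and $\alpha(\rho^{-1}-\rho)\ge C_0(1-\rho\alpha)^{2/5}$, there is a convex instance with a periodic orbit along which the primal residual is nonzero. It can be taken to have two regions, that is, $F(x^1,x^2)=F_1(x^1)+F_2(x^2)$ and $Ax=x^1+x^2$.

The instance in part 2) may need many tie-lines between its two regions. We do not claim that its costs arise from a power network.

### A. A two-region power network

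Let each region consist of one generator bus with active load $P_D$, joined to its dummy bus by a lossless line of admittance $-iB$. The cost equals the active generation, which is restricted to $[P_D-\bar p,P_D+\bar p]$ with $\bar p>0$. If the dummy bus injects active power $p$, the generation is $P_D-p$, so $|p|\le\bar p$.

Take the voltage $1$ at the dummy bus and $1-ip/B$ at the generator bus. This gives the tie-line triple $(p,0,\pm1)$, with squared voltage $1+p^2/B^2$ and reactive injection $p^2/B$ at the generator bus. We choose the remaining operating limits so that these points are feasible for all $|p|\le\bar p$.

Start the reactive and voltage components of $\lambda$ at $0$, and those of $z$ at $0$ and $\pm1$. They then never change. Give both regions the same active component of $z$, denoted $z_n$, and write the active component of $\lambda_n$ as $1+\rho u_n$. The iteration reduces to
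$$x_n=\operatorname{sat}(z_n-u_n),\qquad z_{n+1}=az_n+\theta x_n,\qquad u_{n+1}=u_n+\sigma x_n, \tag{16}$$
where $\operatorname{sat}$ is the projection onto $[-\bar p,\bar p]$. The origin is a fixed point and the primal residual is $2|x_n|$.

*Proof of Theorem 2, part 1):* If $\theta\le1$ and $\sigma\ge4$, then (16) has the periodic solution
$$x_n=(-1)^n\bar p,\qquad z_n=-\frac{\theta x_n}{1+a},\qquad u_n=-\frac{\sigma x_n}2. \tag{17}$$

For the remaining cases, note that without saturation (16) is linear, with trace $2-\sigma$ and determinant $1+\sigma(\theta-1)$. While no saturation occurs, $x_{n+1}=(1-\sigma)x_n-\theta u_n$. So $x_n\to0$ forces $(z_n,u_n)\to0$, and the orbit must then enter the stable subspace of the linear map.

If $\theta=1$ and $\sigma<4$, the linear map is conjugate to a rotation. Small nonzero orbits remain unsaturated and do not tend to zero.

If $\theta>1$, the determinant exceeds $1$, so the stable subspace has measure zero. The two saturated affine pieces of (16) have determinant $a\ne0$. Preimages of null sets under (16) are thus null, and almost every orbit never enters the stable subspace. ∎

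### B. An obstruction near the frequency $\pi/2$

Lemma 1 gives a multiplier with $d_M=O(\delta^{3/2})$ on $[0,\pi/2+\delta]$. The next lemma shows that no multiplier of total weight one does better in order. In this subsection all constants are absolute.

*Lemma 5:* There are $c_0\in(0,1]$ and $\delta_0\in(0,\frac12]$ with the following property. For each $\delta\in(0,\delta_0]$ there are an integer $N\ge2$, frequencies $\omega_j\in\frac{2\pi}N\mathbb Z\cap(0,\frac\pi2+\delta]$, and real numbers $\mu_j$ with $\sum|\mu_j|\le1$, such that
$$\sum_j\mu_jd_k(\omega_j)\ge c_0\delta^{3/2}\qquad\text{for all }k\in\mathbb Z\setminus N\mathbb Z. \tag{18}$$

*Proof:* For a smooth function $p$ and a constant $C_1$ to be chosen, define
$$\Lambda(p)=p^{(1)}(\tfrac\pi2)-\tfrac12p(\tfrac\pi2)-C_1\int_{-\pi/2}^{\pi/2}\sqrt{\cos\omega}\,\big(p^{(3)}+\tfrac14p^{(1)}\big)\,d\omega .$$
For $\nu=\frac12,\frac32,\dots$ we have $\Lambda(\sin\nu\omega)=\ell_\nu\sin(\nu\pi/2)$, where
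$$\ell_\nu=\nu\cot\frac{\nu\pi}2-\frac12+C_1\frac{\nu(\nu^2-\frac14)\gamma_{1/2}(\nu)}{\sin(\nu\pi/2)} .$$

If $\nu=2j+\frac12$, the last term vanishes: for $j=0$ because of the factor $\nu^2-\frac14$, and for $j\ge1$ by (8). So $\ell_\nu=2j$.

If $\nu=2j+\frac32$, the cotangent equals $-1$. By (8) and the reflection formula, $\gamma_{1/2}(\nu)/\sin(\nu\pi/2)$ is a fixed positive multiple of $\Gamma(j+\frac12)/\Gamma(j+2)$, which is comparable to $\nu^{-3/2}$.

We can therefore fix $C_1$ so that
$$\ell_{1/2}=0,\qquad1\le\ell_\nu\le C_2\nu^{3/2}\quad(\nu\ge\tfrac32).$$
Choose $c_1\in(0,\frac12]$ with $c_1C_2t^{3/2}\hat\phi(t)\le\frac12$ for all $t\ge0$. For $\delta\le\frac12$, set
$$\mu(p)=(p*\phi_\delta)(\tfrac\pi2)-c_1\delta^{3/2}\Lambda(p*\phi_\delta).$$
This functional is integration against a smooth density $m$ supported in $|\omega|\le\frac\pi2+\delta$.

We claim that $\int|m|\le C$. If $|p|\le1$, the $r$th derivative of $p*\phi_\delta$ is $O(\delta^{-r})$. Use a smooth cutoff to write $\sqrt{\cos\omega}=\chi_1+\chi_2$, with $\chi_1$ supported within $2\delta$ of $\pm\frac\pi2$ and $\chi_2$ vanishing within $\delta$ of these points. Then
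$$\int|\chi_1|\le C\delta^{3/2},\qquad\int|\chi_2^{(3)}|\le C\delta^{-3/2}.$$
Integrating by parts three times in the term that contains $\chi_2$ and the third derivative gives $|\Lambda(p*\phi_\delta)|\le C\delta^{-3/2}$. This proves the claim.

Next,
$$\mu(\sin\nu\omega)=\sin(\nu\pi/2)\cdot\hat\phi(\delta\nu)\big(1-c_1\delta^{3/2}\ell_\nu\big).$$
For $\nu\ge\frac32$, the product after the dot lies in $[-\frac12,1-c_1\delta^{3/2}]$. For $\nu=\frac12$, it is at least $1-\delta^2$. Hence $\mu(d_k)\ge(c_1\delta^{3/2}-\delta^2)/\sqrt2$ for $k\ne0,-1$, and $\mu(d_{-1})\ge\sqrt2(1-\delta^2)$. For small $\delta_0$, this gives $\mu(d_k)\ge\frac12c_1\delta^{3/2}$ for all $k\ne0$.

Finally, replace $m$ by the masses $\frac{2\pi}Nm(\frac{2\pi j}N)$ at the points $\frac{2\pi j}N$. Since $m$ is smooth and compactly supported, Poisson summation shows that the resulting error in $\mu(d_k)$ tends to zero as $N\to\infty$, uniformly for $|k|\le N/2$. The total absolute mass tends to $\int|m|$. At the chosen points, $d_k$ is $N$-periodic in $k$. As $d_k$ is odd in $\omega$, masses at negative frequencies can be moved to positive ones with a change of sign, and the mass at zero can be dropped. Taking $N$ large and normalizing proves the lemma. ∎

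*Proof of Theorem 2, part 2):* Put
$$\delta=(4a/c_0)^{2/5},\qquad C_0=(2/\delta_0)(4/c_0)^{2/5}.$$
The hypothesis says that $\xi\ge2\delta/\delta_0$. If $\delta>\delta_0$, then $\sigma>4$, and (17) is the required orbit.

Suppose that $\delta\le\delta_0$. Then $\theta\ge\frac12\ge\delta$ and $\xi\ge4\delta$. The identities (6) and (7) do not depend on (5). On $(0,\frac\pi2+\delta]$ we have $q\le2\delta$, so (7) gives $\beta\ge\xi(1-\delta)-\delta\ge\delta$.

Take $\omega_j,\mu_j$ from Lemma 5. Give the index $j$ the type $t_j=1$ if $\mu_j>0$, and $t_j=0$ otherwise. Averaging the left side of (18) over a period in $k$ gives $\sum\mu_j\sin(\omega_j/2)>0$, so some index has type $1$. With all functions evaluated at $\omega_j$, define $r_j\ge0$ by
$$r_j^2=\frac{|\mu_j|D}{2s\beta}\quad\text{if }t_j=1,\qquad r_j^2=\frac{|\mu_j|D}{2s\theta}\quad\text{if }t_j=0 .$$
Identifying $\mathbb C$ with $\mathbb R^2$, consider the $N$-periodic sequences
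$$X_n=\big(r_je^{in\omega_j}\big)_j,\qquad G_n=\big(-H_{t_j}(\omega_j)\,r_je^{in\omega_j}\big)_j .$$
Apply (6) to $1-\zeta^{-k}$, whose real part is at most $2$. For $k\notin N\mathbb Z$, this gives
$$\begin{aligned}\langle G_n-G_{n-k},X_n\rangle&=-\sum_jr_j^2\operatorname{Re}\big((1-e^{-ik\omega_j})H_{t_j}(\omega_j)\big)\\&\ge\sum_j\mu_jd_k(\omega_j)-\frac{4a}\delta\ \ge\ c_0\delta^{3/2}-\frac{4a}{\delta}=0 .\end{aligned}$$
So the piecewise linear convex function $\Psi(x)=\max_n\langle G_n,x\rangle$ satisfies $G_n\in\partial\Psi(X_n)$. The $G_n$ sum to zero over a period, so $\Psi\ge0=\Psi(0)$.

Let $S$ reverse the sign of the coordinates of type $0$. Take the regional costs $F_1(x)=\rho\Psi(x)$ and $F_2(x)=\rho\Psi(Sx)$, with $A(x^1,x^2)=x^1+x^2$. The origin is a fixed point. Put
$$x_n=(X_n,SX_n),\qquad g_n=(G_n,SG_n).$$
Then $\rho g_n\in\partial F(x_n)$, and $\Pi_1x_n$ consists exactly of the coordinates of type $1$.

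Define $z_n$ by multiplying the $j$th mode of $x_n$ by $\theta/(e^{i\omega_j}-a)$. Define $u_n$ by multiplying the $j$th mode of $\Pi_1x_n$ by $\sigma/(e^{i\omega_j}-1)$. These sequences satisfy (4), so with $\lambda_n=\frac\rho2Au_n$ they form a periodic orbit of (2)–(3). Along it,
$$\|Ax_n\|^2=4\sum_{t_j=1}r_j^2>0. \qquad∎$$

### C. The step size limit

Let $\alpha_*(\rho)$ be the supremum of all $\bar\alpha$ such that, for every constant step $\alpha\in(0,\bar\alpha)$, the iteration converges on every convex instance from every initial condition.

*Corollary 1:* The following hold.

1) If $\rho\ge1$, the iteration converges on every convex instance from every initial condition if and only if $\alpha<1/\rho$. The same equivalence holds within the class of relaxed OPF problems of section II.

2) If $\rho<1$, then $\alpha_*(\rho)<1/\rho$. There are absolute constants $c,C>0$ such that, for $\rho<1$ sufficiently close to $1$,
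$$c(1-\rho)^{5/2}\le1-\rho\alpha_*(\rho)\le C(1-\rho)^{5/2}.$$

*Proof:* Part 1) combines Theorem 1 with part 1) of Theorem 2. For part 2), put $e=\rho^{-2}-1>0$, so that $\xi=\theta e$. Theorem 1 gives convergence when $a\ge(2e)^{5/2}$. Part 2) of Theorem 2 gives a nonconvergent orbit when $0<a\le\min\{\frac12,(e/(2C_0))^{5/2}\}$. Since $e\sim2(1-\rho)$ as $\rho\uparrow1$, the bounds follow. ∎

## V. CONCLUSIONS

We have extended the convergence theorem of Devane and Lestas from the continuous-time limit to the algorithm with a constant step size. Under (5), for convex problems with a fixed point, the dual and auxiliary variables converge to a single point, and the primal residual and cost error are $o(n^{-1/2})$. For $\rho\ge1$, the resulting range $\alpha<1/\rho$ is exact, and a two-region power network shows that it cannot be enlarged.

For general convex regional costs, we have shown that this range shrinks as soon as $\rho<1$, by an amount of order $(1-\rho)^{5/2}$ near $\rho=1$. We leave open the best constant in (5), the case of varying step sizes, and whether the orbits of section IV-B can be realized by power networks on a tree.

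## REFERENCES

[1] J. Carpentier, "Contribution to the economic dispatch problem," *Bull. Soc. Française Elect.*, vol. 3, no. 8, pp. 431–447, 1962.

[2] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Syst.*, vol. 27, no. 1, pp. 92–107, 2012.

[3] B. H. Kim and R. Baldick, "Coarse-grained distributed optimal power flow," *IEEE Trans. Power Syst.*, vol. 12, no. 2, pp. 932–939, 1997.

[4] E. Devane and I. Lestas, "Stability and convergence of distributed algorithms for the OPF problem," *Proc. 52nd IEEE Conf. Decision Control*, 2013.

[5] E. Devane and I. Lestas, "Algorithms for distributed solution of the Optimal Power Flow problem," *Proc. 21st Int. Symp. Mathematical Theory of Networks and Systems*, 2014.

[6] D. Goldsztajn and F. Paganini, "Proximal regularization for the saddle point gradient dynamics," *IEEE Trans. Autom. Control*, vol. 66, 2021.

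[7] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," arXiv:2009.14714, 2020.

[8] X. Chang and J. Yang, "A golden ratio primal-dual algorithm for structured convex optimization," *J. Sci. Comput.*, vol. 87, 2021.

[9] X. Chang and J. Yang, "GRPDA revisited: Relaxed condition and connection to Chambolle–Pock's primal-dual algorithm," *J. Sci. Comput.*, vol. 93, 2022.

[10] S. Soe, M. K. Tam, and V. Vetrivel, "The golden ratio primal-dual algorithm with two new stepsize rules for convex-concave saddle point problems," arXiv:2502.17918, 2025.

[11] B. He, Y. You, and X. Yuan, "On the convergence of primal-dual hybrid gradient algorithm," *SIAM J. Imaging Sci.*, vol. 7, no. 4, pp. 2526–2537, 2014.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

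[13] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, no. 5, pp. 539–549, 1968.

[14] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[15] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, no. 6, pp. 819–830, 1997.

[16] J. Zhang, J. Carrasco, and W. P. Heath, "Duality bounds for discrete-time Zames–Falb multipliers," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[17] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[18] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

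[19] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[20] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.
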